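# Uncoordinated Step Sizes in Networked Policy Gradient Play: An Exact Condition and Three-Agent Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the common step size in the networked policy gradient play of Aydın and Eksin can be replaced by individual ones. Throughout, step sizes are deterministic, non-summable and square summable. Rewards are bounded, policy scores are bounded and Lipschitz, and the network is fixed and strongly connected.

An agent's partial gradient tends to zero in every differentiable Markov potential game if and only if the agent *keeps pace*: over every time interval, any other agent's total step size is at most a constant times one plus its own. For steps $t^{-p_i}$, only the agents with the smallest exponent have this guarantee.

With two agents, the gradient always vanishes along a subsequence, almost surely. With three agents it need not. We construct two fixed common-reward games. For any prescribed unbounded growth of the step-size ratios, however slow, there are nonincreasing $O(1/t)$ steps under which play fails in these games, from a ball of initial parameters and with probability arbitrarily close to one. In the first game, the potential is a trigonometric polynomial, the iterates are bounded, and the gradient norm always exceeds $1/7$. In the second, agents have four actions and tabular softmax policies, and every iterate is a constant gap away from Nash equilibrium.

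**Keywords:** Markov potential games, policy gradient, uncoordinated step sizes, counterexamples

## 1. Introduction

Agents that learn in a shared environment usually run their own optimizers and set their own learning rates. Markov potential games appear well suited to this, because rescaling each agent's gradient by a positive number still gives an ascent direction for the potential. Aydın and Eksin (2023) introduced a policy gradient play for these games in which policies may depend on other agents' parameters, which are tracked over a network. Their main theorem states that $\mathbb E\|\nabla u(\theta_t)\|^2\to0$ for the potential $u$. It gives all agents the same step size, a choice that they present as a simplification. We find exactly how much of this coordination can be removed.

Our first result is a necessary and sufficient condition, agent by agent (Theorem 7). Sufficiency comes from a finite-energy property of the gradient sequence (Lemma 4). For necessity, we take any schedule that violates the condition and build a one-state game with smooth policies for it. With high probability, the iterates are bounded and have a non-stationary limit point (Lemma 6). Two agents still approach stationarity along a subsequence (Proposition 8). For three agents we exhibit two fixed games, with suitably chosen schedules and initial points, in which play stays away from stationarity or from equilibrium forever with high probability (Theorems 11 and 12). All examples use the actual random-horizon estimator.

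For one step size, vanishing gradients are classical (Bertsekas and Tsitsiklis (2000)), and Aydın and Eksin (2024) obtain almost sure convergence over time-varying networks. The closest results we know for individual step sizes assume bounded ratios. These are Xu and Yin (2015, condition (41)) for block stochastic gradients, and Maheshwari et al. (2022) for actor-critic learning in Markov potential games. Borkar (1998) compares accumulated step sizes to obtain sufficient conditions for asynchronous stochastic approximation. Separated time scales are usually analyzed under a stability assumption on the fast dynamics (Borkar (1997); Leslie and Collins (2003)). Our condition is strictly weaker than bounded ratios, and it is also necessary.

The idea of three blocks circling a level set is due to Powell (1973), for exact coordinate minimization. Grippo and Sciandrone (2000) show that two blocks behave better in that setting. Our cycles occur for simultaneous stochastic updates with a real-analytic potential or tabular softmax policies, and they persist under perturbation of the initial point.

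## 2. Markov Potential Games

Agents $i\in\mathcal N=\{1,\dots,N\}$ play a Markov game with rewards $r_i(s,a)$, discount factor $\gamma\in(0,1)$ and a fixed initial state distribution. Agent $i$ controls the block $\theta_i$ of $\theta\in\mathbb R^M$. Given the state, the agents draw their actions independently from densities $\pi_{i,\theta}(\cdot|s)$, which may depend on all of $\theta$. Agent $i$'s value is $u_i(\theta)=\mathbb E\sum_{k\ge0}\gamma^kr_i(s_k,a_k)$, and $\nabla_i$ denotes the gradient in $\theta_i$.

**Definition 1 (Differentiable Markov Potential Game)** *The game, with its policy class, is a differentiable Markov potential game if a differentiable $u:\mathbb R^M\to\mathbb R$ satisfies $\nabla_iu_i=\nabla_iu$ for all $i$.*

Our examples have one state, finitely many actions and a common reward. They are therefore potential games for every policy class, with $u=u_i$.

## 3. Policy Gradient Play with Individual Step Sizes

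At iteration $t\ge 0$, agent $i$ holds an estimate $\hat\theta^i_t$ of $\theta_t$, with $\hat\theta^i_{i,t}=\theta_{i,t}$. Initial parameters and estimates are arbitrary and deterministic. Two independent horizons are drawn on $\{0,1,\dots\}$, with
$$\mathbb P(\mathcal T_1=k)=(1-\gamma)\gamma^k,\qquad \mathbb P(\mathcal T_2=k)=(1-\gamma^{1/2})\gamma^{k/2}.$$
Each agent $n$ acts according to $\pi_{n,\hat\theta^n_t}$ during the roll-out. Agent $i$ then computes
$$g_{i,t}=\frac{\hat Q_i}{1-\gamma}\sum_{n\in\mathcal N}\nabla_i\log\pi_{n,\hat\theta^i_t}(a_{n,\mathcal T_1}|s_{\mathcal T_1}),\qquad \hat Q_i=\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_i(s_{\mathcal T_1+k},a_{\mathcal T_1+k}),\tag{1}$$
and updates
$$\theta_{i,t+1}=\theta_{i,t}+\alpha_{i,t}g_{i,t},\qquad \hat\theta^i_{j,t+1}=\sum_lw^i_{j,l}\hat\theta^l_{j,t}\quad(j\ne i).\tag{2}$$

Aydın and Eksin (2023) draw $\mathcal T_1$ from the law of $\mathcal T_2$. We follow Zhang et al. (2020), whose law gives unbiased gradients. In one-state games the law of $\mathcal T_1$ is irrelevant, so our examples apply to both versions.

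**Assumption 1** *The network is fixed and strongly connected. The weights $w^i_{j,l}$ are nonnegative and sum to one over $l$. For $j\neq i$, they are positive when $l$ is a neighbor of $i$, and zero when $l$ is neither $i$ nor a neighbor of $i$.*

## 4. Convergence of Networked Policy Gradient Play with Individual Step Sizes

**Assumption 2** *The step sizes are positive and deterministic, with $\sum_t\alpha_{i,t}=\infty$ and $\sum_t\alpha_{i,t}^2<\infty$ for every $i$.*

**Assumption 3** *Rewards satisfy $|r_i|\le R$. Each score $\nabla_\theta\log\pi_{n,\theta}(a_n|s)$ has norm at most $B$ and is Lipschitz in $\theta$, uniformly in $(s,a_n)$.*

Write $\bar\alpha_t=\max_i\alpha_{i,t}$. For a finite interval $W$ of iterations, put $A_i(W)=\sum_{t\in W}\alpha_{i,t}$.

**Definition 2 (Keeping Pace)** *Agent $i$ keeps pace if there is a constant $C$ such that*
$$A_j(W)\le C\,(1+A_i(W))\quad\text{for all agents } j \text{ and all intervals } W.\tag{3}$$

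Let $\mathcal F_t$ be the history before roll-out $t$, and let $g_t=(g_{i,t})_i$. The first lemma collects standard estimates and is proved in Section 7.1.

**Lemma 3 (Smoothness and Bias)** *Under Assumptions 1–3, $u$ is bounded, $\nabla u$ is $L$-Lipschitz, and $\|\nabla u\|,\|g_t\|\le G$, for some constants $L,G$. The bias $e_t=\mathbb E[g_t|\mathcal F_t]-\nabla u(\theta_t)$ satisfies $\|e_t\|\le\bar e_t$ for a deterministic square summable sequence $\bar e_t$.*

**Lemma 4 (Finite Energy)** *Under Assumptions 1–3, there is almost surely a sequence $h_t\in\mathbb R_+^N$ such that $h_{i,t}-\|\nabla_iu(\theta_t)\|\to0$ for every $i$, and*
$$\sum_t\Big(\sum_i\alpha_{i,t}h_{i,t}^2+\frac{\|h_{t+1}-h_t\|^2}{\bar\alpha_t}\Big)<\infty.\tag{4}$$

**Proof** Put $S_t=\sum_i\alpha_{i,t}\|\nabla_iu(\theta_t)\|^2$. By Lemma 3,
$$\mathbb E[u(\theta_{t+1})|\mathcal F_t]-u(\theta_t)\ge S_t-G\bar\alpha_t\bar e_t-\tfrac12LG^2\bar\alpha_t^2 .$$
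The last two terms are summable and $u$ is bounded. Hence $\sum_tS_t<\infty$ almost surely.

We next filter out the noise. After discarding finitely many iterations, $\bar\alpha_t\le1$. Let $D_t$ multiply block $i$ by $\alpha_{i,t}$. Starting from zero, define
$$n_{t+1}=(1-\bar\alpha_t)n_t+D_t\big(g_t-\nabla u(\theta_t)\big).$$
Separating mean and variance, and using convexity of the squared norm, gives
$$\mathbb E[\|n_{t+1}\|^2|\mathcal F_t]\le(1-\bar\alpha_t)\|n_t\|^2+\bar\alpha_t\bar e_t^2+G^2\bar\alpha_t^2.$$
By the supermartingale convergence theorem, almost surely $\|n_t\|^2$ converges and $\sum_t\bar\alpha_t\|n_t\|^2<\infty$. Thus $n_t\to0$.

Set $x_t=\theta_t-n_t$ and $h_{i,t}=\|\nabla_iu(x_t)\|$. Then $h_{i,t}$ differs from $\|\nabla_iu(\theta_t)\|$ by at most $L\|n_t\|$. Since $x_{t+1}-x_t=D_t\nabla u(\theta_t)+\bar\alpha_tn_t$, we have
$$\frac{\|h_{t+1}-h_t\|^2}{\bar\alpha_t}\le2L^2\big(S_t+\bar\alpha_t\|n_t\|^2\big),\qquad \sum_i\alpha_{i,t}h_{i,t}^2\le2S_t+2L^2\bar\alpha_t\|n_t\|^2.$$
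Both bounds are summable. ∎

The next lemma is an energy version of a familiar sequence lemma (Xu and Yin (2015, Lemma 5)).

**Lemma 5** *Let $\beta_t>0$ be bounded and non-summable, with $\sum_W\bar\alpha_t\le C(1+\sum_W\beta_t)$ for all intervals $W$. If a real sequence satisfies $\sum_t\big(\beta_tx_t^2+(x_{t+1}-x_t)^2/\bar\alpha_t\big)<\infty$, then $x_t\to0$.*

**Proof** Let $E_t$ be the tail of this series from $t$ on. Let $W$ be the shortest interval starting at $t$ with $\sum_W\beta\ge1$. Some $s\in W$ has $x_s^2\le E_t$. By Cauchy–Schwarz,
$$(x_s-x_t)^2\le E_t\sum_W\bar\alpha\le C(2+\sup\beta)E_t.$$
Since $E_t\to0$, the claim follows. ∎

The converse is the main construction of this section. Its proof is in Section 7.2.

**Lemma 6 (An Agent That Falls Behind)** *Suppose Assumption 2 holds and agent $i$ does not keep pace. Let $\gamma,\delta\in(0,1)$. There is a one-state common-reward game with at most four actions per agent and $C^\infty$ policies satisfying Assumption 3, together with $\kappa>0$ and deterministic times $t_k^*\to\infty$, with the following property. From $\theta_0=0$, on any network, with probability at least $1-\delta$ the iterates are bounded and*
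$$\|\nabla_iu(\theta_{t^*_k})\|\ge\kappa/2\quad\text{for all }k.$$

The mechanism is that an agent with total step size $M$ can travel unit distance along a slope of $1/M$, which raises the potential by only $1/M$. The trip can change a slower agent's gradient by a constant, and it can be undone before that agent reacts. A bounded potential can pay for infinitely many such trips. The work lies in timing them under sampling noise.

**Theorem 7** *Fix $\gamma$, a network and step sizes satisfying Assumptions 1–2, and an agent $i$. The following are equivalent.*

*(a) Agent $i$ keeps pace.*

*(b) In every differentiable Markov potential game satisfying Assumption 3, and from every initialization, $\nabla_iu(\theta_t)\to0$ almost surely.*

*(c) In every such game, and from every initialization, $\mathbb E\|\nabla_iu(\theta_t)\|^2\to0$.*

**Proof** Under (a), summing (3) over $j$ shows that Lemma 5 applies with $\beta_t=\alpha_{i,t}$ and $x_t=h_{i,t}$. Lemma 4 then gives (b). Bounded convergence gives (c) from (b). If (a) fails, Lemma 6 gives $\mathbb E\|\nabla_iu(\theta_{t_k^*})\|^2\ge(1-\delta)\kappa^2/4$ for all $k$, so (c) fails. ∎

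Thus the conclusion of Aydın and Eksin (2023, Theorem 8) holds for all these games exactly when every agent keeps pace. Three cases illustrate the condition.

- For $\alpha_{i,t}=(t+1)^{-p_i}$ with $p_i\in(1/2,1]$, agent $i$ keeps pace exactly when $p_i=\min_jp_j$.
- The steps $1/(t+1)$ and $1/((t+2)\log(t+2))$ are both $O(1/t)$, but the second does not keep pace.
- If agent $i$ uses $1/(t+1)$ when $t\equiv i \pmod N$ and $1/(t+1)^2$ otherwise, all agents keep pace although the ratios are unbounded.

For two agents, a weaker guarantee needs no coordination.

**Proposition 8** *If $N=2$ and Assumptions 1–3 hold, then $\liminf_t\|\nabla u(\theta_t)\|=0$ almost surely.*

**Proof** By (4), Lemma 5 applies with $\beta_t=\bar\alpha_t$ and $x_t=\min_ih_{i,t}$. Hence $\min_i h_{i,t}\to0$. Also $h_{t+1}-h_t\to0$. If $\max_ih_{i,t}$ were eventually bounded away from zero, the maximizing index would therefore be eventually constant. For that index, $\sum_t\alpha_{i,t}h_{i,t}^2=\infty$, contradicting (4). ∎

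## 5. Examples with Three Agents

Label three agents modulo 3 and fix any $\gamma$. In this section each policy depends only on its owner's parameters. The network then has no effect, and $\mathbb E[g_t|\mathcal F_t]=\nabla u(\theta_t)$.

**Definition 9 (Trap)** *A set $\Omega$ is a trap if there are a ball of initial parameters and a constant $C$ with the following property. For every $\delta>0$ and every nondecreasing unbounded function $\rho$, some step sizes satisfy Assumption 2 and*
$$\alpha_{i,t+1}\le\alpha_{i,t}\le\frac1{t+1},\qquad \frac{\alpha_{i,t}}{\alpha_{j,t}}\le\max\{C,\rho(t)\}\quad\text{for all }i,j,t,\tag{5}$$
*and give $\mathbb P(\theta_t\in\Omega\text{ for all }t)\ge1-\delta$ from every point of the ball.*

Let $\Phi^n_\tau$ be the flow in which agent $n \bmod 3$ follows $\nabla_nu$ while the other two stay fixed. The following lemma, proved in Section 7.3, reduces the stochastic problem to these flows.

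**Lemma 10** *Suppose Assumption 3 holds. Let $\Omega,O_0,O_1,\dots$ be open sets with $O_0\neq\emptyset$. Suppose that for every $n$ and every compact $\mathcal K\subset O_n$ there is $\Lambda\ge1$ with*
$$\Phi^n_\tau(\mathcal K)\subset\Omega\quad(0\le\tau\le\Lambda),\qquad\Phi^n_\Lambda(\mathcal K)\subset O_{n+1}.$$
*Then $\Omega$ is a trap.*

### 5.1. A trigonometric potential

Let $\theta_i=(\varphi_i,y_i)\in\mathbb R^2$ and $x_i=\cos\varphi_i$. Define
$$u=\sum_{i}\big(\cos y_i-H_i\sin y_i\big),\qquad H_i=\frac{1+x_{i-1}x_{i-2}}2-(1-x_{i-2}^2).\tag{6}$$
Agent $i$'s action consists of four independent signs with means $x_i/2$, $x_i/2$, $(\cos y_i)/2$ and $(\sin y_i)/2$. Every monomial in (6) is a multiple of the expectation of a product of distinct signs. So (6) is the value of a one-state common-reward game, and Assumption 3 holds.

**Theorem 11** *For the game (6), the bounded set*
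$$\Omega=\{\theta\in((0,\pi)\times(-1,1))^3:\ \|\nabla u(\theta)\|>1/7\}$$
*is a trap.*

**Proof** Let $\eta=1/100$. For a given $n$, write $d=1-(-1)^nx_{n-2}$ and $d'=1+(-1)^nx_{n-1}$. Let $O_n$ be the nonempty open set on which all $\varphi_i\in(0,\pi)$, $|y_n|<\eta$, and
$$0<d'<\eta d,\qquad d<\eta y_{n-1},\qquad y_{n-1}<2\eta y_{n-2},\qquad y_{n-2}<\eta .\tag{7}$$
Run $\Phi^n$ from a compact subset of $O_n$.

*Motion of $y_n$.* The quantity $-H_n=\frac32d-d^2-\frac12d'(1-d)$ is constant along the flow, and $y^*=\arctan(-H_n)$ lies in $(d,2d)$. We have $\dot y_n=-\sin(y_n-y^*)/\cos y^*$. So $y_n$ converges monotonically to $y^*$.

*Motion of $x_n$.* We have $\dot x_n=(1-x_n^2)\,\partial u/\partial x_n$, where
$$\frac{\partial u}{\partial x_n}=-\frac{x_{n-1}}2\sin y_{n-2}-\Big(\frac{x_{n-2}}2+2x_n\Big)\sin y_{n-1}.$$
By (7),
$$(-1)^n\frac{\partial u}{\partial x_n}\ge\frac{1-d'}2\sin y_{n-2}-\frac52y_{n-1}\ge \frac{y_{n-2}}4.$$
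So $\varphi_n$ stays in $(0,\pi)$ and $x_n\to(-1)^n$. Both convergences are uniform on the compact set.

*Arrival in $O_{n+1}$.* For $n+1$, the inequalities (7) read
$$0<1-(-1)^nx_n<\eta d',\qquad d'<\eta y_n,\qquad y_n<2\eta y_{n-1},\qquad y_{n-1}<\eta.$$
Since $d<y^*<2d$, they hold at all sufficiently large times, uniformly on the compact set. Also $|y_{n+1}|=y_{n-2}<\eta$.

*The gradient along the way.* Put $q=(1-(-1)^nx_n)/2\in[0,1]$. Up to errors smaller than $10^{-5}$, we have $H_{n+1}=q$ and $H_{n+2}=(1-q)(1-4q)$. One of these two expressions is at least $1/6$. For the corresponding agent $i$,
$$|\partial u/\partial y_i|\ge(1/6-10^{-5})\cos\eta-\eta>1/7.$$
The flow therefore stays in $\Omega$, and Lemma 10 applies. ∎

By Theorem 7, bounded ratios force $\nabla u(\theta_t)\to0$ in this same game. Hence the bounded-ratio assumption cannot be replaced by any unbounded growth condition on the ratios. This holds even for analytic potentials, and even if only one nearly stationary iterate is required.

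### 5.2. Tabular softmax policies

The actions are the residues modulo 12, and agent $i$ owns the four residues congruent to $i$ modulo 3. A joint action is thus a three-element set. The common reward is $(1-\gamma)f$, where, for all $n$,
$$f\{n-2,n-1,n\}=0,\qquad f\{n-5,n-1,n\}=-1,\qquad f\{n-2,n,n+5\}=6,\tag{8}$$
and $f=-2$ otherwise. The three families have cyclic gaps $(1,1,10)$, $(4,1,7)$ and $(2,5,5)$, so they are disjoint. Action $k$ has a parameter $\vartheta_k$, and its owner plays it with probability $\pi(k)\propto e^{\vartheta_k}$. Then $u=\mathbb Ef$, and Assumption 3 holds.

**Theorem 12** *For the game (8), the set $\Omega$ of parameters at which some agent can raise its value by more than $1$ through a unilateral deviation is a trap.*

**Proof** Let $\eta=10^{-3}$. For a given $n$, write $r=\pi(n-5)$ and $r'=\pi(n-4)$. Define the nonempty open set $O_n$ by $\pi(n-3)>1-2\eta$ and
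$$r<\eta^2,\quad r'<\eta r,\quad \pi(n+1)+\pi(n+4)<\eta r,\quad \pi(n+2)+\pi(n+5)<\eta r'.$$
Run $\Phi^n$ from a compact subset of $O_n$. The moving agent owns $n-3$, $n$, and two actions $n+3,n+6$, which we call bad. Let $w(k)$ be the expectation of $f$ when it plays $k$. These numbers are constant along the flow.

*The mover's payoffs.* The other agents play $(n-2,n-1)$ with probability at least $1-2r$. They play $(n-5,n-1)$ with probability between $(1-2\eta)r$ and $r$. All remaining pairs have total probability at most $3\eta r$. Actions $n$ and $n-3$ both earn $0$ against the first pair, and they earn $-1$ and $-2$ against the second. Bad actions earn at most $-1$ against the first pair. Hence
$$\Delta:=w(n)-w(n-3)\in(r/2,2r),\qquad |w(n)|,|w(n-3)|\le12\eta,\qquad w(\text{bad})\le-1+16\eta.$$
The value $u$ starts at no less than $-16\eta$ and does not decrease. So at all times $u-w(\text{bad})\ge1/2$, and the bad actions have total probability at most $30\eta$.

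*Arrival in $O_{n+1}$.* The flow is $\dot\vartheta_k=\pi(k)(w(k)-u)$, which conserves the sum of the mover's four parameters. Put $E_k=e^{-\vartheta_k}$, let $Z$ be the sum of $e^{\vartheta_k}$ over the mover's actions, and let $J(\tau)=\int_0^\tau d\tau'/Z$. Then
$$dE_k/dJ=u-w(k).\tag{9}$$
Thus $E_k=O(1+J)$, and the conservation law gives $Z=O((1+J)^3)$. Therefore $J\to\infty$, uniformly on the compact set.

The function $w(n)-u$ is nonnegative and nonincreasing. By (9), its integral in $J$ is at most $E_n(0)$. So
$$\Delta\,\pi(n-3)\le w(n)-u\le E_n(0)/J.$$
For bad $k$, (9) also gives
$$\frac{\pi(k)}{\pi(n-3)}=\frac{E_{n-3}}{E_k}\le\frac{E_{n-3}(0)+\Delta J}{J/2}\longrightarrow2\Delta<4\eta^2.$$
At all sufficiently large times, uniformly on the compact set, we get $\pi(n-3)<\eta r'$ and $\pi(n+3)+\pi(n+6)<\eta\pi(n-3)$. The other conditions for $O_{n+1}$ concern the two fixed agents and follow from those for $O_n$.

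*The Nash gap along the way.* The joint policy is always within total variation $32\eta$ of the following profile: the others play $(n-2,n-1)$, and the mover plays $n$ with some probability $\lambda$ and $n-3$ otherwise. That profile has value $0$. The owner of $n-1$ earns at least $6\lambda-2(1-\lambda)$ by switching to $n+5$. The owner of $n-2$ earns at least $6(1-\lambda)-2\lambda$ by switching to $n+4$. These two bounds sum to $4$. Since $f$ has range $8$, some agent's actual gain is at least $2-2\cdot8\cdot32\eta>1$. Lemma 10 applies. ∎

The game (8) has payoff ties. It lies outside the asymptotic equilibrium guarantee of Zhang et al. (2022), which assumes isolated stationary policies. We make no claim about its Nash gap under a common step size.

## 6. Conclusion

Under Assumptions 1–3, keeping pace is exactly the coordination of step sizes that networked policy gradient play needs for vanishing gradients. Without it, two agents can lose last-iterate convergence, and three agents can avoid stationarity or equilibrium altogether. The policies in Lemma 6 depend on the schedule and are smooth but not analytic. The games in Section 5 are fixed and analytic, but their schedules rotate the role of fastest agent. We leave open whether pure power-law steps can fail along bounded runs of an analytic potential.

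## 7. Appendix

### 7.1. Proof of Lemma 3

Since $|\hat Q_i|\le R/(1-\gamma^{1/2})$, the estimator is bounded. Let $\bar g(\theta^1,\dots,\theta^N)$ be its mean when agent $n$ holds the estimate $\theta^n$. For a discounted decision process with bounded rewards and bounded Lipschitz scores, the estimator (1) is unbiased for the gradient of the value (Zhang et al. (2020)). Applying this to the joint policy and each reward $r_i$ gives $\bar g(\theta,\dots,\theta)=\nabla u(\theta)$.

The score bound implies that $\pi_{n,\theta}(\cdot|s)$ and $\pi_{n,\theta'}(\cdot|s)$ are within total variation $B\|\theta-\theta'\|$. Suppose every estimate moves by at most $x$. The two roll-outs can then be coupled to agree except with probability $NBx\,\mathbb E[\mathcal T_1+\mathcal T_2+1]$. When they agree, the estimators differ by $O(x)$. So $\bar g$ is Lipschitz. It follows that $\nabla u$ is Lipschitz and $\|e_t\|=O(\max_n\|\hat\theta^n_t-\theta_t\|)$.

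A change in one block changes $u$ by at most $2R/(1-\gamma)$, so $u$ is bounded.

By (2), in each iteration the errors $(\hat\theta^i_{j,t}-\theta_{j,t})_{i\ne j}$ are multiplied by the matrix $(w^i_{j,l})_{i,l\ne j}$ and shifted by $O(\bar\alpha_t)$. This substochastic matrix has spectral radius below one by Assumption 1. Hence, for some $\lambda<1$,
$$\|e_t\|=O\Big(\lambda^t+\sum_{s<t}\lambda^{t-1-s}\bar\alpha_s\Big),$$
with a deterministic constant. This bound is square summable by Young's inequality. ∎

### 7.2. Proof of Lemma 6

Fix an agent $j$ for which no constant satisfies (3). For all $M,\varepsilon>0$, there are arbitrarily late intervals $W$ with
$$A_j(W)\ge M,\qquad A_i(W)\le\varepsilon.\tag{10}$$
Indeed, suppose there were none after time $t'$. Cut the part of any interval $W$ after $t'$ into pieces with $M\le A_j\le M+\sup_t\alpha_{j,t}$ and a remainder with $A_j<M$. There are at most $A_i(W)/\varepsilon$ full pieces, which gives (3) for $j$, a contradiction.

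**Step 1: the game.** Agent $j$ has parameters $(z,v)$, and agent $i$ has a parameter $y$. The coordinate $z$ will act as a timer, and $v$ will make the trips. Every other agent has one action.

Fix a smooth compactly supported $\chi$ with $|\chi|\le2$ and $\chi(x)=x$ for $|x|\le3/2$. Fix a smooth $b$ with $0\le b'\le3$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. In Step 2 we choose smooth $p,c$ supported in $[-1,1]$, with $0\le p\le1$ and $|c|\le1/2$. Put
$$m(z,v)=\int_0^zp+c(z)\chi(v).$$
Agent $j$ plays signs $X_1,X_2$ and agent $i$ plays signs $X_3,X_4$. They are independent, with means
$$\mu_1=m/4,\qquad \mu_2=b(v)/4,\qquad \mu_3=-\chi(y)^2/8,\qquad \mu_4=\chi(y)/4,$$
all in $[-1/2,1/2]$. The common reward is $\kappa(1-\gamma)(4X_1+4X_3+16X_2X_4)$. Assumption 3 holds, the network has no effect, and $u=\kappa U$ with
$$U=m(z,v)-\tfrac12\chi(y)^2+b(v)\chi(y).$$

Write $\alpha_t=\kappa\alpha_{j,t}$ and $\beta_t=\kappa\alpha_{i,t}$. A sign $X$ with mean $\mu$ has score $X\nabla\mu/(1+X\mu)$. So (1)–(2) become
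$$\begin{aligned}z_{t+1}&=z_t+\alpha_t(1+\xi^1_t)\,\partial_zU,\\ v_{t+1}&=v_t+\alpha_t(\partial_vU+\xi^2_t),\\ y_{t+1}&=y_t+\beta_t(\partial_yU+\xi^3_t).\end{aligned}\tag{11}$$
Here the $\xi^l_t$ are martingale differences, bounded by some $K\ge1$ that does not depend on $\kappa,p,c$. In the first line,
$$1+\xi_t^1=\frac{\hat Q_jX_1}{4\kappa(1-\gamma)(1+X_1\mu_1)}.$$
This has conditional mean one, because $\mathbb E\frac{X_1}{1+X_1\mu_1}=0$, $\mathbb E\frac{X_1^2}{1+X_1\mu_1}=1$, and all other signs in the roll-out are independent of this $X_1$. The noise in $z$ is thus proportional to its drift, which is what makes $z$ a usable timer.

Choose $\kappa$ so small that
$$K^2\sum_t(\alpha_t^2+\beta_t^2)\le10^{-4}\delta.\tag{12}$$
Define $\tau_t=\sum_{s<t}\alpha_s$ and $V_t=K^2\sum_{s\ge0}\beta_s^2\prod_{s<l<t}(1-\beta_l)$, where empty products equal one. By dominated convergence, $V_t\to0$.

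**Step 2: the functions $p$ and $c$.** For $n\ge0$, let $\zeta_n=1-2^{-n}$, and let $R_n$ be the closed interval of radius $2^{-n-3}$ about $\zeta_n$. These intervals are disjoint. Fix the following smooth functions.

- A function $q\geq 0$ supported in $[-1,1]$, with $q,|q'|\le1/2$. It is positive on each $R_n$ and zero on some interval between each two consecutive $R_n$. A sum of small bumps will do.
- For $n\ge1$, a function $\omega_n\ge0$, positive exactly on $(\zeta_{n-1},\zeta_n)$, with $\|\omega_n\|_{C^n}\le2^{-n-1}$.
- For $n\ge1$, a nondecreasing function $\psi_n$, equal to $0$ left of $R_n$ and to $1$ right of $R_n$.

We take $p=q+\sum_n\lambda_n\omega_n$ with $\lambda_n\in(0,1]$. Then $p$ is smooth, $p,|p'|\le1$, and $p>0$ on $[0,1)$. The crossing time $\int_{\zeta_{n-1}}^{\zeta_n}dz/p$ depends only on $\lambda_n$, is continuous in it, and diverges as $\lambda_n\to0$. It can therefore be given any value at least $d_n$, its value at $\lambda_n=1$.

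Put $\ell_n=1+\int_{R_n}dz/q$ and $\nu_n=\max_{R_n}\psi_n'/q$. For $k\ge1$, choose $M_k$ with
$$M_k\ge d_n+1000\cdot2^kK\big(\ell_n(1+\nu_n)+\|\psi_n\|_{C^k}\big)\quad\text{for }n=3k-2,\,3k-1,\,3k.\tag{13}$$
Define
$$c=\sum_{n\geq 1}c_n\psi_n,\qquad(c_{3k-2},c_{3k-1},c_{3k})=(1,-2,1)/M_k.$$
By (13), $c$ is smooth and $|c|\le1/2$. It is supported in $[-1,1]$.

Let $\varepsilon_k=2^{-k}/(1000M_k)$ and $t_0=0$. By (10), we can choose successive intervals $W_k=[s_k,t_k)$ with $\sum_{W_k}\alpha_t\ge4M_k$ and $\sum_{W_k}\beta_t\le\varepsilon_k$. We take each so late that
$$\tau_{s_k}\ge\tau_{t_{k-1}}+d_{3k-2},\qquad\prod_{t_{k-1}\le t<s_k}(1-\beta_t)\le\varepsilon_k,\qquad V_{s_k}\le\delta2^{-k-1}\varepsilon_k^2.\tag{14}$$
Let $I$ be the component of $\{p>0\}$ containing $0$, and put $\sigma(z)=\int_0^zdx/p(x)$ on $I$. By (13) and (14), we can choose the $\lambda_n$ so that $\sigma_n:=\sigma(\zeta_n)$ satisfies
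$$\sigma_{3k-3+l}=\tau_{s_k}+lM_k\qquad(l=1,2,3).$$
The intended path of $v$ is $v^\circ(\tau)=\sum_nc_n(\tau-\sigma_n)_+$. It consists of tents of height one on the intervals $[\tau_{s_k}+M_k,\tau_{s_k}+3M_k]$, and it is zero elsewhere.

**Step 3: a good event.** Define $y^0_0=0$ and $y^0_{t+1}=(1-\beta_t)y^0_t+\beta_t\xi^3_t$. The process $(y^0_t)^2+K^2\sum_{s\ge t}\beta_s^2$ is a nonnegative supermartingale whose mean at time $t$ is at most $V_t$. Hence $\mathbb P(\sup_{s\ge t}|y_s^0|>x)\le V_t/x^2$. Combining this with Kolmogorov's inequality, (12) and (14), with probability at least $1-\delta$ we have
$$\sup_t\Big|\sum_{s<t}\alpha_s\xi^l_s\Big|\le\frac1{32}\ \ (l=1,2),\qquad\sup_t|y^0_t|\le\frac12,\qquad\sup_{t\ge s_k}|y^0_t|\le\varepsilon_k\ \ (k\geq 1).$$
We work on this event. By induction, $|y_t|\le3/2$ and $y_t=y^0_t+y^1_t$, where $y_0^1=0$ and
$$y^1_{t+1}=(1-\beta_t)y^1_t+\beta_tb(v_t)\in[0,1].$$

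**Step 4: tracking.** We claim that for all $t$,
$$z_t\in I,\qquad|\sigma(z_t)-\tau_t|\le1,\qquad|v_t-v^\circ(\tau_t)|\le1/8.\tag{15}$$
This holds at $t=0$. Assume it holds up to time $t$. All indices $s$ below satisfy $s\le t$, so $|v_s|\le9/8$.

*The coordinate $y$.* We have $b(v_s)=b'(v_s)=0$ unless $v^\circ(\tau_s)>0$, in which case $s$ lies in some $W_k$. So $y^1$ receives no input between windows. By (14), it is at most $\varepsilon_k$ at time $s_k$. It gains at most $\varepsilon_k$ during $W_k$. Thus
$$|y_s|\le3\varepsilon_k\quad\text{for }s\in W_k.\tag{16}$$

*The coordinate $z$.* For $n\ge1$, call $s$ *$n$-exceptional* if $|\tau_s-\sigma_n|\le\ell_n$. The steps $\alpha_s$ at these times total at most $3\ell_n$. At any other time, (15) places $z_s$ outside $R_n$, to its right if $\tau_s>\sigma_n$ and to its left otherwise.

Write $\partial_zU=p(z_s)(1+\Delta_s)$, where $\Delta_s=c'(z_s)v_s/p(z_s)$. Then $\Delta_s=0$ unless $z_s\in R_n$ for some $n\ge1$. In that case $|\Delta_s|\le3\nu_n/M_{\lceil n/3\rceil}\le1$. By (13),
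$$\sum_s\alpha_s|1+\xi_s^1||\Delta_s|\le2K\sum_n\frac{9\ell_n\nu_n}{M_{\lceil n/3\rceil}}\le0.054.$$
Now $z_{s+1}=z_s+x_sp(z_s)$, where $x_s=\alpha_s(1+\xi^1_s)(1+\Delta_s)$ satisfies $|x_s|\le4K\alpha_s\le0.04$. Since $|p'|\le1$, the values of $p$ along this step lie between $(1-|x_s|)p(z_s)$ and $(1+|x_s|)p(z_s)$. Hence $z_{s+1}\in I$ and $|\sigma(z_{s+1})-\sigma(z_s)-x_s|\le2x_s^2$. Summing over $s$ gives
$$|\sigma(z_{t+1})-\tau_{t+1}|\le\tfrac1{32}+0.054+0.0032<1.$$

*The coordinate $v$.* By (11),
$$v_{t+1}=\sum_s\alpha_s\big(c(z_s)+b'(v_s)y_s+\xi^2_s\big).$$
The numbers $\alpha_s\psi_n(z_s)$ and $(\tau_{s+1}-\sigma_n)_+-(\tau_s-\sigma_n)_+$ both lie in $[0,\alpha_s]$. They agree unless $s$ is $n$-exceptional. Therefore
$$\Big|\sum_s\alpha_sc(z_s)-v^\circ(\tau_{t+1})\Big|\le\sum_n3\ell_n|c_n|\le0.018.$$
The steps taken under the $k$-th tent total at most $3M_k$. So (16) gives
$$\sum_s\alpha_s|b'(v_s)y_s|\le27\sum_kM_k\varepsilon_k=0.027.$$
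Since $0.018+0.027+1/32<1/8$, the induction is complete.

**Step 5: the gradient.** On the good event, $(z_t,v_t,y_t)$ stays in $[-3/2,3/2]^3$. Let $t_k^*$ be the first time with $\tau_t\ge\tau_{s_k}+2M_k$. This time is deterministic and lies in $W_k$. By (15), $v_{t_k^*}\ge3/4$. By (16),
$$\partial_yu(\theta_{t^*_k})=\kappa(1-y_{t_k^*})\ge\kappa/2.\qquad∎$$

### 7.3. Proof of Lemma 10

Let $\mathcal K_0$ be a closed ball in $O_0$. Given a compact $\mathcal K_n\subset O_n$, take $\Lambda_n$ from the hypothesis. Choose $r_n>0$ so that two conditions hold:

- the closed $r_n$-neighborhood of $\bigcup_{0\le\tau\le\Lambda_n}\Phi^n_\tau(\mathcal K_n)$ lies in $\Omega$;
- the closed $r_n$-neighborhood $\mathcal K_{n+1}$ of $\Phi^n_{\Lambda_n}(\mathcal K_n)$ lies in $O_{n+1}$.

Put $x_n=r_ne^{-L\Lambda_n}/3$ and $\eta_n=\min\{1,x_n/(G\Lambda_n)\}$. None of these objects depends on $\delta$, $\rho$ or the step sizes.

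Phase $n$ occupies the iterations $t_n\le t<t_{n+1}$, with $t_0=0$. In it, agent $n \bmod 3$ uses $\bar\alpha_t=\min\{b_n,1/(t+1)\}$. The last step is shortened so that these steps sum to exactly $\Lambda_n$. The other two agents use $\eta_n\bar\alpha_t$. We choose $b_n>0$ below every step size of the previous phases, and so small that
$$LGb_n\Lambda_n\le x_n,\qquad G^2b_n\Lambda_n\le\delta2^{-n-1}x_n^2,\qquad\rho(t_{n+1})\ge1/\eta_{n+1}.$$
The last condition can be met because $t_{n+1}\ge\Lambda_n/b_n$. Then (5) holds with $C=1/\eta_0$. Assumption 2 holds because $\Lambda_n\ge1$ and $\alpha_{i,t}\le1/(t+1)$.

Suppose $\theta_{t_n}\in\mathcal K_n$. During phase $n$, compare $\theta_t$ with $\Phi^n_\tau(\theta_{t_n})$ at $\tau=\sum_{t_n\le s<t}\bar\alpha_s$. There are three cumulative perturbations.

- The other two agents move by at most $G\eta_n\Lambda_n\le x_n$.
- The local Euler errors total at most $LG\sum\bar\alpha_s^2\le LGb_n\Lambda_n\le x_n$.
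- The moving agent's noise is a martingale of total variance at most $G^2b_n\Lambda_n$. By Doob's inequality, its norm stays at most $x_n$ except with conditional probability $\delta2^{-n-1}$.

Outside that exceptional event, the discrete Grönwall inequality bounds the distance between the two paths by $3x_ne^{L\Lambda_n}=r_n$. Hence $\theta_t\in\Omega$ throughout the phase, and $\theta_{t_{n+1}}\in\mathcal K_{n+1}$. The failure probabilities sum to at most $\delta$. ∎
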